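# The Exact Price of an Unknown Monotone Spectrum in Adaptive Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian random signal is observed in white noise of variance $1/n$. The variances of its components are unknown, except that they do not increase. We show that if the Wiener filter has risk at most $D/n$, then the minimax excess risk of an adaptive filter is $(\kappa+o(1))(\pi^2D)^{1/3}/n$, where $\kappa$ is the minimax constant of monotone regression. We find a least favorable spectrum and construct one filter that attains both this bound and the exact local bound near every power spectrum. For nonrandom signals, we prove that the nonparametric empirical Bayes estimator satisfies the monotone oracle inequality with a cube-root remainder in place of the known square-root one. This order is optimal, and it is the price of adapting to all ellipsoids at once.

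## 1. INTRODUCTION

Suppose that a signal $\theta=(\theta_1,\theta_2,\dots)\in\ell_2$ is to be recovered from the data

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i=1,2,\dots,\tag{1}$$

where the $\xi_i$ are independent and standard normal. The risk of an estimator is $R(\widehat\theta,\theta)=\mathbf E_\theta\|\widehat\theta-\theta\|^2$.

The signal may be treated as random or as fixed. In the first case, let its components be independent, $\theta_i\sim\mathcal N(0,\tau_i^2)$. If the spectrum $(\tau_i^2)$ is known, the best estimator is the Wiener filter. We write its risk as $D/n$, so that $D$ is the effective dimension of the problem. Belitser and Enikeeva [1] considered the spectra $\tau_i^2=i^{-(2\beta+1)}$ with $\beta$ unknown. They estimated $\beta$ by maximizing the marginal likelihood and showed that the resulting filter has risk $(1+o(1))D/n$.

A first-order statement of this kind does not measure what it costs not to know the spectrum, since the whole cost lies in the $o(1)$. Moreover, an exact power law can seldom be assumed. We assume only that $\tau_1^2\ge\tau_2^2\ge\dots$, and we find the cost together with its constant. The minimax excess over the Wiener risk is

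$$(\kappa+o(1))\,\frac{(\pi^2D)^{1/3}}{n},\qquad D\to\infty,$$

where $\kappa$ is defined in Proposition 1. We also find the exact cost in a small neighborhood of any regular spectrum, in particular of each spectrum in [1].

For a fixed signal, the counterpart of the Wiener filter is the best linear filter with nonincreasing weights, called the monotone oracle. Write its risk as $d/n$. Mimicking this oracle is the standard way to attain Pinsker's bound [2] adaptively, a problem first solved in [3]. The blockwise Stein method has risk at most $n^{-1}[(1+O(1/\log n))d+O(\log^2n)]$, with the oracle restricted to the first $n$ coordinates; see [4] and [5, Theorem 3.6]. Other block sizes trade one error term against the other, but do not bring their sum below $d^{1/2}$. Monotone weights were fitted directly in [6], by unbiased risk estimation, and in [7], by marginal likelihood. Both papers work in a finite dimension $N$ and obtain remainders of order $N^{1/2}$. We prove that essentially the same estimator has remainder $d^{1/3}$, up to a logarithmic additive term, and that no estimator has a remainder of smaller order.

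The exponent $1/3$ is familiar from isotonic regression [8]. It is also suggested by general complexity bounds for exponential weighting [9] and for unbiased risk minimization [10]; the latter give it, up to logarithms, for some Lipschitz classes. We know of no earlier proof of the cube-root bound for the monotone oracle, of a matching lower bound, or of the constant. Our proofs use the switch relation of isotonic estimation [11]. They also decompose the quadratic loss over levels, in the spirit of [12].

## 2. MAIN RESULTS

### 2.1. Statement of the Problem and Notation

Below, $C$ denotes absolute constants and $C_\eta$ denotes constants depending only on $\eta$.

Let $\mathcal T$ be the set of nonincreasing summable spectra $\tau=(\tau_i^2)$. Put

$$a_i=\frac1{1+n\tau_i^2},\qquad D(\tau)=\sum_{i=1}^\infty(1-a_i).$$

Then $0<a_1\le a_2\le\dots\le1$, and marginally the $\sqrt nX_i$ are independent $\mathcal N(0,1/a_i)$ variables. The Wiener filter has components $(1-a_i)X_i$ and Bayesian risk $D(\tau)/n$. We measure the excess risk in units of $1/n$ and call it the *regret*:

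$$\rho(\widehat\theta,\tau)=n\,\mathbf E\|\widehat\theta-\theta\|^2-D(\tau)=n\,\mathbf E\sum_{i=1}^\infty\big(\widehat\theta_i-(1-a_i)X_i\big)^2.\tag{2}$$

The constant in our results comes from a model problem. Let $\mathcal M$ be the set of nondecreasing functions $f\colon[0,1]\to[0,1]$. Given the observation $dY=f\,dx+S^{-1/2}dw$ on $[0,1]$, where $w$ is a Wiener process, put

$$r(S)=\inf_{\widehat f}\sup_{f\in\mathcal M}\mathbf E\int_0^1(\widehat f-f)^2dx.$$

The set $\mathcal M$ is convex and compact in $\mathcal L_2(0,1)$. By the minimax theorem [13, Ch. 2], $r(S)$ is the supremum of the Bayesian risks of finitely supported priors on $\mathcal M$.

**Proposition 1.** *The limit $\kappa=\lim_{S\to\infty}S^{2/3}r(S)$ exists, is positive and finite, and equals $\sup_{S>0}S^{2/3}r(S)$.*

**Proof.** Consider the functions equal to $(l+f_l(kx-l))/k$ on $[l/k,(l+1)/k)$, where $f_l\in\mathcal M$ and $0\le l<k$. At the noise parameter $k^3S$ they give $k$ independent copies of the problem with parameter $S$, each with its loss multiplied by $k^{-3}$. Taking product priors, we get $r(k^3S)\ge k^{-2}r(S)$. Since $r$ is nonincreasing, it follows that $\liminf_{S'\to\infty}S'^{2/3}r(S')\ge S^{2/3}r(S)>0$ for every $S$.

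Finiteness of the supremum is classical (cf. [8]). It also follows by comparing Lemma 4 with inequality (6) below, neither of which relies on it. △

For a fixed signal, let $\Lambda$ be the set of nonincreasing sequences in $[0,1]$, and put

$$d(\theta)=\inf_{\lambda\in\Lambda}\sum_{i=1}^\infty\big(n(1-\lambda_i)^2\theta_i^2+\lambda_i^2\big).$$

Thus $d(\theta)/n$ is the risk of the monotone oracle. The infimum is unchanged if we require $\lambda$ to have finite support and $\lambda_1<1$. Since the Wiener weights belong to $\Lambda$, we have $\mathbf E\,d(\theta)\le D(\tau)$ for every $\tau\in\mathcal T$.

By an ellipsoid we mean a set $\Theta=\{\theta:\sum c_i^2\theta_i^2\le Q\}$ with $0<c_1\le c_2\le\dots$ and $c_i\to\infty$. Let $L(\Theta)/n$ be the minimax risk of linear estimators over $\Theta$.

**Proposition 2.** *We have $d(\theta)=\inf\{L(\Theta):\Theta\ni\theta\}$.*

**Proof.** The minimax linear estimator has weights of the form $(1-\mu c_i)_+$ [2]. These belong to $\Lambda$, so $d(\theta)\le L(\Theta)$ on $\Theta$.

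Conversely, take $\gamma>0$ and a finitely supported $\lambda\in\Lambda$ with $\lambda_1<1$. Put $c_i=1-\lambda_i$ on the support of $\lambda$. Beyond the support, let $c_i\ge1$ increase to infinity so slowly that $\sum c_i^2\theta_i^2\le Q:=\sum(1-\lambda_i)^2\theta_i^2+\gamma$. The maximal risk of the filter $\lambda$ over this ellipsoid is at most $Q+n^{-1}\sum\lambda_i^2$, which exceeds its risk at $\theta$ by $\gamma$. △

For the local results, call $\alpha\colon(0,\infty)\to(0,1)$ a *profile* if it has a continuous positive derivative and $\int_0^\infty(1-\alpha)\,dx<\infty$. Put

$$\psi(a)=\tfrac43a^{3/2},\qquad J(\alpha)=\int_0^\infty\big((\psi\circ\alpha)'\big)^{2/3}dx=\int_0^\infty\big(2\sqrt\alpha\,\alpha'\big)^{2/3}dx.$$

For $A>0$ and $0<\delta<1$, let $\mathcal T(\alpha,A,\delta)$ consist of the spectra $\tau\in\mathcal T$ such that

$$\Big|\frac{n\tau_i^2}{1/\alpha(i/A)-1}-1\Big|\le\delta\quad\text{for all }i.$$

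On this set,

$$|a_i-\alpha(i/A)|\le\delta,\qquad1-a_i\le(1+\delta)\big(1-\alpha(i/A)\big).\tag{3}$$

### 2.2. Empirical Bayes Approach

Maximize the marginal likelihood of $X_1,\dots,X_N$ over all nonincreasing spectra, as in [7], and let $N\to\infty$. The resulting estimate of $1/a_i$ is

$$\widehat v_i=\min_{j\le i}\,\sup_{k\ge i}\frac1{k-j+1}\sum_{l=j}^knX_l^2.$$

The averages tend to $1$ almost surely as $k\to\infty$, so $1\le\widehat v_i<\infty$. For $t>1$, let $\widehat k(t)$ be the largest maximizer over $k\ge0$ of

$$G_t(k)=\sum_{i\le k}(nX_i^2-t).$$

It is almost surely finite, and the definitions give the switch relation

$$\widehat v_i\ge t\iff i\le\widehat k(t).\tag{4}$$

Put $\bar a_i=1/\widehat v_i$. For a threshold $\varepsilon>0$, define the empirical Bayes estimator

$$\widehat\theta_i=(1-\widehat a_i)X_i,\qquad\widehat a_i=\begin{cases}\bar a_i,&\widehat v_i\ge1+\varepsilon,\\1,&\widehat v_i<1+\varepsilon.\end{cases}\tag{5}$$

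To attain the exact constant, we correct (5) locally. Let $0<\varepsilon\le\eta\le1/8$. Take the integers $N,m_0$ and the map $g\colon\mathbb R^N\to\mathbb R^N$ of Lemma 3, which depend only on $\eta$.

Divide the indices $i\ge i_1$ into consecutive *blocks*. A block starting at $j$ consists of $N$ *bins*, each containing $m=\lceil\eta^4j^{2/3}\rceil$ consecutive indices. Choose $i_1=i_1(\eta)$ so large that $m\ge\max(m_0,5)$ and $Nm\le j$ for every block. Within a block, put

$$y_k=-\sqrt{m/2}\,\log\Big(\frac1m\sum_{i\in\text{bin }k}nX_i^2\Big),\qquad b_i=\exp\big(\sqrt{2/m}\,g_k(y)\big)\quad\text{for }i\text{ in bin }k.$$

Call $[\bar a_ie^{-\omega},\bar a_ie^{\omega}]$, where $\omega=\eta/\sqrt m$, the *band* at $i$. If $i\ge i_1$ and $\bar a_i\le1-\eta$, let $\widetilde a_i$ be the point of the band nearest to $b_i$. Otherwise, let $\widetilde a_i=\widehat a_i$. The corrected estimator is $\widetilde\theta_i=(1-\widetilde a_i)X_i$.

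### 2.3. Main Results

**Theorem 1.** *For all $n$, $\theta\in\ell_2$, and $0<\varepsilon\le1/2$, the estimator* (5) *satisfies*

$$nR(\widehat\theta,\theta)\le d(\theta)+C\big(d(\theta)^{1/3}+\varepsilon d(\theta)+\log(1/\varepsilon)\big).$$

Averaging over the signal and using Jensen's inequality, we obtain

$$\rho(\widehat\theta,\tau)\le C\big(D(\tau)^{1/3}+\varepsilon D(\tau)+\log(1/\varepsilon)\big),\qquad\tau\in\mathcal T.\tag{6}$$

In the next theorem, the infima are over all estimators.

**Theorem 2.** (a) *As $D\to\infty$,*

$$\inf_{\theta^*}\ \sup_{\tau\in\mathcal T:\ D(\tau)\le D}\rho(\theta^*,\tau)=(\kappa+o(1))(\pi^2D)^{1/3}.$$

*The left-hand side does not depend on $n$.*

(b) *Let $\varepsilon=1/n$, and let $\eta=\eta_n\to0$ sufficiently slowly. Then, as $n\to\infty$, uniformly in $\tau\in\mathcal T$,*

$$\rho(\widetilde\theta,\tau)\le(\kappa+o(1))\big(\pi^2D(\tau)\big)^{1/3}+C\big(D(\tau)/n+\log n\big).$$

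(c) *The same estimator is locally asymptotically minimax at every profile $\alpha$. Namely, let $n^c\le A=A_n\le n$ for some $c>0$. Then*

$$\lim_{\delta\to0}\limsup_{n\to\infty}A^{-1/3}\sup_{\tau\in\mathcal T(\alpha,A,\delta)}\rho(\widetilde\theta,\tau)\le\kappa J(\alpha),$$

*whereas for every $\delta\in(0,1)$,*

$$\liminf_{n\to\infty}A^{-1/3}\inf_{\theta^*}\sup_{\tau\in\mathcal T(\alpha,A,\delta)}\rho(\theta^*,\tau)\ge\kappa J(\alpha).$$

*Remark 1.* The spectra of [1] correspond to $\alpha(x)=x^p/(1+x^p)$ and $A=n^{1/p}$, where $p=2\beta+1$. The neighborhood is then $\{\tau\in\mathcal T:|i^p\tau_i^2-1|\le\delta\text{ for all }i\}$. As $n\to\infty$ and then $\delta\to0$, the minimax excess risk over it is asymptotic to

$$\kappa\Big(\frac4p\Big)^{1/3}\mathrm{Beta}\Big(1+\frac1{3p},\ \frac23-\frac1{3p}\Big)\,n^{-1+1/(3p)}.$$

The estimator $\widetilde\theta$ attains this value for all $\beta>0$ simultaneously.

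**Corollary.** *Let $n\ge2$ and $\varepsilon=1/n$. For every ellipsoid $\Theta$, with $L=L(\Theta)$, the estimator* (5) *satisfies*

$$\sup_{\theta\in\Theta}nR(\widehat\theta,\theta)\le L+C_1L^{1/3}+C_2(L/n+\log n),\tag{7}$$

*where $C_1$ and $C_2$ are absolute constants. If any sequence of estimators satisfies* (7) *for all ellipsoids and all large $n$, then $C_1\ge\kappa\pi^{2/3}$. In particular, the exponent $1/3$ cannot be lowered here or in Theorem 1.*

**Proof.** By Proposition 2, inequality (7) for all ellipsoids is equivalent to the same inequality at every $\theta$ with $d(\theta)$ in place of $L$. So the first claim follows from Theorem 1. For the second, average the pointwise inequality over a random signal with $D(\tau)\le n$. The regret is at most $C_1n^{1/3}+O(\log n)$, and Theorem 2(a) applies. △

In all the remaining proofs we multiply (1) by $\sqrt n$, so that the noise has unit variance.

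**Proof of Theorem 1.** We first write the loss as an integral over levels. For a finitely supported $\lambda\in\Lambda$ and $t>1$, put $k(t)=\#\{i:\lambda_i\ge1-1/t\}$. Then

$$\lambda_i=\int_1^\infty I\{i\le k(t)\}\frac{dt}{t^2},\qquad\lambda_i^2=2\int_1^\infty\Big(1-\frac1t\Big)I\{i\le k(t)\}\frac{dt}{t^2}.$$

Put $M(k)=\sum_{i\le k}(X_i\xi_i-1)$. Since $(1-1/t)X_i^2-X_i\theta_i=(X_i\xi_i-1)-(X_i^2-t)/t$, we have

$$\sum_i(\lambda_iX_i-\theta_i)^2=\|\theta\|^2+2\int_1^\infty\Big[M(k(t))-\frac{G_t(k(t))}t\Big]\frac{dt}{t^2}.\tag{8}$$

Let $F_t(k)=\mathbf E_\theta G_t(k)=\sum_{i\le k}(\theta_i^2+1-t)$. Denote its maximum by $F_t^*$ and its largest maximizer by $k^*(t)$. The function $k^*$ is nonincreasing. The function $F_t^*$ is convex in $t$, has derivative $-k^*(t)$ almost everywhere, vanishes for large $t$, and tends to $\|\theta\|^2$ as $t\downarrow1$. In particular, $F_t^*=\int_t^\infty k^*(u)\,du$. Taking expectations in (8) for nonrandom $\lambda$, and writing $d=d(\theta)$, we get

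$$d\ge\|\theta\|^2-2\int_1^\infty F_t^*\frac{dt}{t^3}=\int_1^\infty k^*(t)\frac{dt}{t^2},\qquad\text{and hence}\qquad k^*(t)\le\frac{td}{t-1}.\tag{9}$$

By (4), the estimator (5) has $k(t)=\widehat k(t')$, where $t'=\max(t,1+\varepsilon)$. Define

$$Z_t=\sup_{k\ge0}\big[M(k)-M(k^*(t))+G_t(k)-G_t(k^*(t))\big]\ge0.$$

The definition of $\widehat k$ gives

$$G_t(\widehat k(t'))\ge G_{t'}(\widehat k(t'))\ge G_{t'}(k^*(t')),\qquad M(\widehat k(t'))\le M(k^*(t'))+Z_{t'}.$$

Substitute these bounds into (8) and take expectations. By (9), $F_t^*-F_{t'}^*\le\int_1^2k^*(u)\,du\le4d$, and this difference vanishes for $t\ge1+\varepsilon$. Therefore,

$$R(\widehat\theta,\theta)\le d+8\varepsilon d+2\varepsilon\,\mathbf E_\theta Z_{1+\varepsilon}+2\int_{1+\varepsilon}^\infty\mathbf E_\theta Z_t\frac{dt}{t^2}.\tag{10}$$

Lemma 1 with $h=\varepsilon/2$, together with (9), gives $\varepsilon\mathbf E_\theta Z_{1+\varepsilon}\le C(\sqrt{\varepsilon d}+1)$.

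Split the integral in (10) into the intervals $[1+s,1+2s]$, where $s=2^j\varepsilon$, $j\ge0$. On such an interval take $h=\min\{s/2,(s^2/d)^{1/3}\}$. Monotonicity of $k^*$ and (9) yield

$$\int_{1+s}^{1+2s}\big(k^*(t-h)-k^*(t+h)\big)dt\le2hk^*(1+s/2)\le\frac{4hd(1+s)}s.$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$\int_{1+s}^{1+2s}\mathbf E_\theta Z_t\frac{dt}{t^2}\le C\,\frac{\sqrt{hd}+s/h}{1+s}\le C\,\frac{(sd)^{1/3}+1}{1+s}.$$

The sum over $j$ is at most $C(d^{1/3}+\log(1/\varepsilon))$. △

**Proof of Theorem 2.** *Lower bounds.* The lower bound in (c) is Lemma 4. For (a), define a profile by

$$x=\frac4\pi(z-\arctan z),\qquad z=\sqrt{\frac{\alpha}{1-\alpha}}.\tag{11}$$

Then $dx/d\alpha=(2/\pi)\alpha^{1/2}(1-\alpha)^{-3/2}$. Since $\int_0^1\sqrt{a/(1-a)}\,da=\pi/2$, we find that $\int(1-\alpha)\,dx=1$ and $J(\alpha)=\pi^{2/3}$. Take $A=D/(1+\delta)$. By (3), every $\tau\in\mathcal T(\alpha,A,\delta)$ has $D(\tau)\le D$. It remains to apply Lemma 4 and let $\delta\to0$.

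*A bound for each spectrum.* Fix $\tau$, and write $D=D(\tau)$ and $K=2D/\eta$. Call a block *early* if it starts at an index $j\le K$. For a block $B$, let $a_B^-$ and $a_B^+$ be the first and last values of $a_i$ in it. Put

$$V=\sum_{B\text{ early}}|B|^{1/3}\big(\psi(a_B^+)-\psi(a_B^-)\big)^{2/3}.$$

We claim that

$$\rho(\widetilde\theta,\tau)\le(1+C\eta)\kappa V+C\big((\eta D)^{1/3}+\varepsilon D+\log(1/\varepsilon)\big)+C_\eta.\tag{12}$$

By (2), the regret equals $\mathbf E\sum(\widetilde a_i-a_i)^2X_i^2$. We divide the indices into four random groups.

*Group 1: $\bar a_i>1-\eta$.* Here $\widetilde a_i=\widehat a_i$. Put $\lambda_i=1-a_i$ and $\mu_i=1-\min(a_i,\bar a_i)$. Considering the two cases in (5), we see that

$$(\widehat a_i-a_i)^2\le2\varepsilon\lambda_iI\{\lambda_i<2\varepsilon\}+4(\bar a_i-a_i)^2I\{\mu_i\ge\varepsilon/2\}.$$

Since $\mathbf EX_i^2\le2$ when $\lambda_i\le2\eta$, the first term contributes at most $4\varepsilon D$.

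Consider the second term. If $\mu_i>2\eta$, then $\log(\bar a_i/a_i)\ge\eta$, so these indices contribute at most $C/\eta$ by Lemma 2. Classify the remaining indices by $\mu_i\in(s/2,s]$, where $s=2^{1-j}\eta\ge\varepsilon/2$, $j\ge0$. For one class, put $\omega_s=\min\{s/4,(s^2/D)^{1/3}\}$. By Lemma 2, the indices with $|\log(\bar a_i/a_i)|\ge\omega_s$ contribute at most $Cs/\omega_s$. The others satisfy $|\bar a_i-a_i|<\omega_s$ and lie in the nonrandom set $\{i:s/4<\lambda_i\le s\}$, which has at most $4D/s$ elements. The class thus contributes at most

$$C\big(s/\omega_s+\omega_s^2D/s\big)\le C\big((sD)^{1/3}+1\big).$$

The sum over the classes is at most $C((\eta D)^{1/3}+\log(1/\varepsilon))$.

*Group 2: $\bar a_i\le1-\eta$ and $i<i_1$.* Here $\widetilde a_i=\bar a_i$. By Lemma 2, the indices with $|\log(\bar a_i/a_i)|\ge1$ contribute at most $C$. For the others, $(\bar a_i-a_i)^2X_i^2\le3a_i^2X_i^2$. The total is at most $C+3i_1\le C_\eta$.

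*Group 3: $\bar a_i\le1-\eta$, $i\ge i_1$, and $a_i$ is outside the band.* Here $|\widetilde a_i-a_i|\le3|\bar a_i-a_i|$. In an early block we have $m\le2\eta^4K^{2/3}$, and so $1/\omega\le\sqrt2\,\eta K^{1/3}$. By Lemma 2, the early blocks together contribute at most $C\eta K^{1/3}$.

In any other block, $1-a_i\le D/i<\eta/2$. Hence $\bar a_i\le1-\eta$ implies $\log(a_i/\bar a_i)>\eta/2>\omega$. All such indices therefore belong to Group 3, and they contribute at most $C/\eta$.

*Group 4: the remaining indices.* They lie in early blocks, and $a_i$ is in the band. Thus $|\log(\widetilde a_i/a_i)|\le\min\{|\log(b_i/a_i)|,2\omega\}$, and

$$(\widetilde a_i-a_i)^2X_i^2\le e^{4\eta}a_i^2X_i^2\min\{\log^2(b_i/a_i),\,4\eta^2/m\}.$$

Apply Lemma 3 to each early block. We have $\sum_B\sqrt m\,(a_B^+-a_B^-)\le C\eta^2K^{1/3}$. Every index $i$ of a block satisfies $m\ge\eta^4(i/2)^{2/3}$, so the early blocks contain at most $C\eta^{-4}K^{1/3}$ bins. The group therefore contributes at most $(1+C\eta)\kappa V+C\eta K^{1/3}$.

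Since $\eta K^{1/3}\le C(\eta D)^{1/3}$, inequality (12) is proved.

*Global upper bounds.* Early blocks have length at most $C_\eta D^{2/3}$. Hence

$$\sum_B|B|(1-a_B^-)\le D+\sum_B|B|(a_B^+-a_B^-)\le D+C_\eta D^{2/3}.$$

Blocks with $a_B^-=1$ add nothing to $V$. For the others,

$$\sum_B\frac{\psi(a_B^+)-\psi(a_B^-)}{\sqrt{1-a_B^-}}\le\int_0^1\frac{2\sqrt a}{\sqrt{1-a}}\,da=\pi.$$

By Hölder's inequality,

$$V\le\pi^{2/3}\big(D+C_\eta D^{2/3}\big)^{1/3}\le(\pi^2D)^{1/3}+C_\eta.\tag{13}$$

For (a), insert (13) into (12) and take $\varepsilon$ to be the reciprocal of the given bound on $D(\tau)$. Let this bound tend to infinity, and then let $\eta\to0$. For (b), let $\eta_n\to0$ so slowly that, for large $n$, we have $\eta_n\ge1/n$ and all the constants $C_{\eta_n}$ above are at most $\log n$.

*Local upper bound.* On $\mathcal T(\alpha,A,\delta)$ we have $D=O(A)$ by (3). So the remainder in (12) is $o(A^{1/3})$, and every early block has length $o(A)$.

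Fix points $0<x_0<\dots<x_q$. The blocks that straddle the points $Ax_l$ contribute $o(A^{1/3})$ to $V$. By Hölder's inequality, the blocks to the left of $Ax_0$ contribute at most $C(Ax_0)^{1/3}$. Apply Hölder's inequality and (3) to the blocks inside each interval $(Ax_{l-1},Ax_l]$, and apply the argument for (13) to the blocks to the right of $Ax_q$. This gives, uniformly in $\tau$,

$$\begin{aligned}A^{-1/3}V\le{}&\sum_{l=1}^q(x_l-x_{l-1})^{1/3}\big(\psi(\alpha(x_l))-\psi(\alpha(x_{l-1}))+4\delta\big)^{2/3}\\&+Cx_0^{1/3}+C\Big(\int_{x_q}^\infty(1-\alpha)\,dx\Big)^{1/3}+o(1).\end{aligned}$$

Let $n\to\infty$ and then $\delta\to0$. Next refine the partition of $[x_0,x_q]$, and finally let $x_0\to0$ and $x_q\to\infty$. The right-hand side tends to $J(\alpha)$. △

## 3. AUXILIARY RESULTS

The noise still has unit variance. The first lemma concerns a fixed signal and uses the notation from the proof of Theorem 1.

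**Lemma 1.** *Let $0<h<t-1$ and $\ell=k^*(t-h)-k^*(t+h)$. Then $\mathbf E_\theta Z_t\le11\sqrt{t\ell}+36t/h$.*

**Proof.** Write $k^*=k^*(t)$ and $\Delta(k)=F_t^*-F_t(k)\ge0$. If $k\le k_-:=k^*(t+h)$, then

$$F_t(k)=F_{t+h}(k)+hk\le F_{t+h}(k_-)+hk\le F_t^*-h(k_--k).$$

The same argument applies to $k\ge k^*(t-h)$. Hence $|k-k^*|\le\ell+\Delta(k)/h$ for all $k$. Put $W(k)=\sum_{i\le k}(\theta_i^2+1)=F_t(k)+tk$. Then

$$|W(k)-W(k^*)|\le\Delta(k)+t|k-k^*|\le t\ell+2t\Delta(k)/h.\tag{14}$$

The process $U=M+G_t-F_t$ has independent increments $\zeta_i=3\theta_i\xi_i+2(\xi_i^2-1)$. For $|b|\le1/8$,

$$\log\mathbf E_\theta e^{b\zeta_i}=-2b-\frac12\log(1-4b)+\frac{9b^2\theta_i^2}{2(1-4b)}\le9b^2(\theta_i^2+1).$$

Apply the maximal inequality for nonnegative supermartingales on each side of $k^*$. For $0<b\le1/8$ it gives

$$\mathbf E_\theta\sup_k\big[U(k)-U(k^*)-9b|W(k)-W(k^*)|\big]\le2/b.$$

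Now $Z_t=\sup_k[U(k)-U(k^*)-\Delta(k)]$. If $b\le h/(18t)$, then (14) yields $\mathbf E_\theta Z_t\le2/b+9bt\ell$. Take $b=\min\{h/(18t),(t\ell)^{-1/2}\}$. △

In the remaining lemmas the signal is random, so the variables $\chi_i^2=a_iX_i^2$ are independent and chi-square with one degree of freedom.

**Lemma 2.** *For all $\tau\in\mathcal T$ and $s,\omega\in(0,1]$,*

$$\mathbf E\sum_i(\bar a_i-a_i)^2X_i^2\,I\big\{|\log(\bar a_i/a_i)|\ge\omega,\ \min(a_i,\bar a_i)\ge1-s\big\}\le Cs/\omega.$$

**Proof.** Put $\gamma=\omega/4$. For $u\in(0,1)$, let $T(u)$ be the sum of $|u-a_i|X_i^2$ over the indices for which $u$ lies strictly between $a_i$ and $\bar a_i$ and $|\log(u/a_i)|\ge\gamma$.

Suppose that $|\log(\bar a_i/a_i)|\ge\omega$. Then every $u$ between $(a_i+\bar a_i)/2$ and $\bar a_i$ satisfies $|\log(u/a_i)|\ge\gamma$. The integral of $|u-a_i|$ over these $u$ is $\frac38(\bar a_i-a_i)^2$. So the sum in the lemma is at most $\frac83\int_{1-s}^1T(u)\,du$, and it suffices to show that $\mathbf ET(u)\le C/\gamma$.

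Write $\widehat k=\widehat k(1/u)$. The indices with $a_i\ge ue^\gamma$ form a ray $i>k_0$, possibly empty. By (4), those that enter $T(u)$ satisfy $i\le\widehat k$. The definition of $\widehat k$ gives $\sum_{k_0<i\le\widehat k}(uX_i^2-1)\ge0$. Their contribution is therefore at most

$$\sum_{k_0<i\le\widehat k}\big[(a_i-u)X_i^2+2(uX_i^2-1)\big]\le\sup_{k\ge k_0}\sum_{k_0<i\le k}\big[(1+e^{-\gamma})\chi_i^2-2\big].$$

Similarly, the indices with $a_i\le ue^{-\gamma}$ form a segment $i\le k_1$. Those that enter $T(u)$ satisfy $i>\widehat k$, and $\sum_{\widehat k<i\le k_1}(uX_i^2-1)\le0$. They contribute at most

$$\sum_{\widehat k<i\le k_1}\big[(u-a_i)X_i^2-2(uX_i^2-1)\big]\le\max_{k\le k_1}\sum_{k<i\le k_1}\big[2-(1+e^\gamma)\chi_i^2\big].$$

Kingman's inequality [14] states that a random walk started at zero, with i.i.d. steps of mean $-\mu<0$ and variance $\sigma^2$, has expected maximum at most $\sigma^2/(2\mu)$. Both walks above have $\mu\ge\gamma/2$ and $\sigma^2\le C$. △

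**Lemma 3.** *For every $\eta\in(0,1/8]$ there exist $N$, $m_0$, and a continuous map $g\colon\mathbb R^N\to\mathbb R^N$ with the following property. Let $B$ be a block of $N$ bins of length $m\ge m_0$, and define $b_i$ as in Section 2.2. Then, for every $\tau\in\mathcal T$,*

$$\begin{aligned}\mathbf E\sum_{i\in B}a_i^2X_i^2\min\Big\{\log^2\frac{b_i}{a_i},\frac{4\eta^2}m\Big\}\le{}&(1+C\eta)\kappa|B|^{1/3}\big(\psi(a_B^+)-\psi(a_B^-)\big)^{2/3}\\&+C\sqrt m\,(a_B^+-a_B^-)+C\eta^5N.\end{aligned}\tag{15}$$

**Proof.** First consider Gaussian observations $y_k=h_k+\xi_k$, $1\le k\le N$, with nondecreasing means. We construct $N$ and a continuous $g$ that commutes with adding a constant to all coordinates and satisfies

$$\mathbf E\sum_k\min\{(g_k(y)-h_k)^2,1\}\le\kappa N^{1/3}(h_N-h_1)^{2/3}+\eta^5N.\tag{16}$$

If $N'$ nondecreasing means are known to lie in $[0,H]$, their minimax quadratic risk is at most $\kappa N'^{1/3}H^{2/3}$. Indeed, this is the problem defining $r(S)$ with $S=N'H^2$, restricted to step functions on $N'$ equal cells, with the loss multiplied by $S$. The increments of $Y$ over the cells are sufficient, and $Sr(S)\le\kappa S^{1/3}$ by Proposition 1. For each integer $H\ge1$ and $N'=N-2$, fix an estimator whose maximal risk exceeds this bound by at most $1$.

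Put $z=y_1-\sqrt N$ and $H=\lceil(y_N-y_1)_++2\sqrt N\rceil$. Apply the estimator for this $H$ to $y_2-z,\dots,y_{N-1}-z$, and add $z$ to the result. Set $g_1=y_1$ and $g_N=y_N$.

With probability at least $1-2/N$ we have $|\xi_1|,|\xi_N|\le\sqrt N$. In that case all the means lie in $[z,z+H]$, and $H\le h_N-h_1+5\sqrt N$. Conditioning on $y_1$ and $y_N$, we obtain (16) with $O(N^{2/3})$ in place of $\eta^5N$. Fix $N$ so large that this term is at most $\eta^5N/2$.

It remains to make $g$ continuous. Inequality (16) holds for any $g$ when $h_N-h_1\ge H_0:=N\kappa^{-3/2}$. For the other $h$, the densities of the vector $(y_k-y_1)_{k\ge2}$ have a common integrable majorant. The differences $g_k(y)-y_1$ are functions of this vector. By Lusin's theorem, they can be made continuous by a change on a set whose probability is uniformly as small as we please. This proves (16).

Now return to the block, with $y$ as in Section 2.2. Put

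$$f_i=\sqrt{m/2}\,\log a_i,\qquad h_k=-\sqrt{m/2}\,\log\Big(\frac1m\sum_{i\in\text{bin }k}\frac1{a_i}\Big),\qquad U_k=\frac1m\sum_{i\in\text{bin }k}\chi_i^2.$$

Let $H$ now denote the oscillation of $f_i$ on $B$, and let $\delta_k$ be its oscillation on bin $k$. Then $h$ is nondecreasing, $h_N-h_1\le H$, and $\sum\delta_k\le H$. For $i$ in bin $k$ we have $|f_i-h_k|\le\delta_k$, and so

$$\begin{aligned}\min\{(g_k-f_i)^2,2\eta^2\}&\le(1+\eta)\min\{(g_k-h_k)^2,1\}+(1+\eta^{-1})\min\{\delta_k^2,2\eta^2\}\\&\le(1+\eta)\min\{(g_k-h_k)^2,1\}+2\delta_k.\end{aligned}$$

The left-hand side of (15) is therefore at most

$$2a_B^+\Big[(1+\eta)\,\mathbf E\sum_kU_k\min\{(g_k-h_k)^2,1\}+2H\Big].\tag{17}$$

It is also at most $2a_B^+N$, because of the truncation.

Let $m\to\infty$ along any sequence of blocks and spectra with $H\le H_0$. Then $a_B^+/a_B^-\to1$, so $y-h$ converges in law to a standard normal vector by Lyapunov's theorem. Also $\mathbf E|U_k-1|\le\sqrt{2/m}$, and the vectors $(h_k-h_1)$ stay in a compact set. Since $g$ is continuous and commutes with shifts, (16) shows that the expectation in (17) is at most $\kappa N^{1/3}H^{2/3}+2\eta^5N$ whenever $H\le H_0$ and $m\ge m_0(\eta)$.

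Put $H'=\min(H,H_0)$, and recall that $\kappa N^{1/3}H_0^{2/3}=N$. In all cases, the left-hand side of (15) is at most

$$2a_B^+\big[(1+\eta)(\kappa N^{1/3}H'^{2/3}+2\eta^5N)+2H'\big].\tag{18}$$

Let $x=\sqrt{2/m}\,H'$. Then $x\le\log(a_B^+/a_B^-)$, and $x\le\eta$ if $m_0$ is large enough. Consequently,

$$\psi(a_B^+)-\psi(a_B^-)\ge2e^{-3\eta/2}(a_B^+)^{3/2}x,\qquad a_B^+-a_B^-\ge e^{-\eta}a_B^+x.$$

Substituting these bounds into (18) and using $|B|=Nm$ gives (15). △

**Lemma 4.** *For every profile $\alpha$ and every $\delta\in(0,1)$,*

$$\liminf_{A\to\infty}A^{-1/3}\inf_{\theta^*}\sup_{\tau\in\mathcal T(\alpha,A,\delta)}\rho(\theta^*,\tau)\ge J(\alpha)\sup_{S>0}S^{2/3}r(S).$$

**Proof.** Fix $S>0$, an interval $[x_0,x_1]\subset(0,\infty)$, and a finitely supported prior $\nu$ on $\mathcal M$. Let $r_\nu$ be its Bayesian risk in the problem defining $r(S)$.

Put $j_0=\lceil Ax_0\rceil$ and $j_{l+1}=j_l+T_l$, where

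$$T_l=\Big\lceil(2S)^{1/3}\Big(\frac{A\alpha_l}{\alpha'(j_l/A)}\Big)^{2/3}\Big\rceil,\qquad\alpha_l=\alpha(j_l/A).$$

Keep the segments $(j_l,j_{l+1}]$ with $j_{l+1}\le Ax_1$. Let $H_l=\log(\alpha_{l+1}/\alpha_l)$. As $A\to\infty$, we have $T_l\to\infty$ and $T_lH_l^2\to2S$ uniformly in $l$.

Draw independent functions $f_l$ from $\nu$, and put

$$a_{j_l+k}=\alpha_l\exp\big(H_lf_l(k/T_l)\big),\qquad1\le k\le T_l.$$

Outside the segments, put $a_i=\alpha(i/A)$. The sequence $(a_i)$ is nondecreasing, and for large $A$ its spectrum belongs to $\mathcal T(\alpha,A,\delta)$. By (2), the regret of any estimator, averaged over the $f_l$, is at least

$$\mathbf E\sum_iX_i^2\operatorname{Var}(a_i\mid X).\tag{19}$$

The segments are independent. Consider one of them and drop the index $l$ from $T_l$ and $H_l$. If $f$ is the true function and $u=f^{(1)}-f$, then the log-likelihood ratio of $f^{(1)}$ to $f$ equals

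$$\frac12\sum_{k=1}^T\Big[Hu(k/T)-\big(e^{Hu(k/T)}-1\big)\chi_{j_l+k}^2\Big].$$

By the central limit theorem, these ratios converge in law to $\sqrt S\int u\,dw-S\|u\|^2/2$, jointly over the finite support of $\nu$. Hence the posterior weights $p_f$ converge in law to those of the white noise problem.

The part of the sum in (19) that belongs to this segment is

$$\frac{\alpha_l}2\sum_{f^{(1)},f^{(2)}}p_{f^{(1)}}p_{f^{(2)}}\sum_{k=1}^T\alpha_lX_{j_l+k}^2\big(e^{Hf^{(1)}(k/T)}-e^{Hf^{(2)}(k/T)}\big)^2.$$

The inner sum tends in probability to $2S\|f^{(1)}-f^{(2)}\|^2$. By Fatou's lemma, the segment contributes at least $\alpha_l(2Sr_\nu-o(1))$ to (19). The $o(1)$ is uniform in $l$, because after division by $\alpha_l$ the contribution depends only on $T$ and $H$.

Finally, a Riemann sum gives

$$\sum_l\alpha_l=(1+o(1))\,A^{1/3}(2S)^{-1/3}\int_{x_0}^{x_1}\alpha^{1/3}(\alpha')^{2/3}dx.$$

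The lower limit in the lemma is thus at least $S^{2/3}r_\nu\int_{x_0}^{x_1}(2\sqrt\alpha\,\alpha')^{2/3}dx$. Take the supremum over $\nu$, $S$, and $[x_0,x_1]$. △

*Remark 2.* In the least favorable profile (11), $z=1/(\sqrt n\,\tau_i)$ at $x=i/A$. The corresponding spectrum decays like $i^{-2/3}$ well above the noise level and like $i^{-2}$, as for Brownian motion, well below it.

Two constants are not evaluated here. We have no closed form for $\kappa$, although the dependence of the minimax regret on the spectrum is explicit. For nonrandom signals we have found the order of the remainder, but for its best constant we have only the lower bound $\kappa\pi^{2/3}$.

## REFERENCES

1. Belitser, E.N. and Enikeeva, F.N., Adaptive Filtering of a Random Signal in Gaussian White Noise, *Probl. Inf. Transm.*, 2008, vol. 44, no. 4, pp. 321–332.

2. Pinsker, M.S., Optimal Filtering of Square-Integrable Signals in Gaussian Noise, *Probl. Inf. Transm.*, 1980, vol. 16, no. 2, pp. 120–133.

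3. Efroimovich, S.Yu. and Pinsker, M.S., A Self-training Algorithm for Nonparametric Filtering, *Avtomat. i Telemekh.*, 1984, no. 11, pp. 58–65.

4. Cavalier, L. and Tsybakov, A.B., Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation, *Math. Methods Statist.*, 2001, vol. 10, no. 3, pp. 247–282.

5. Tsybakov, A.B., *Introduction to Nonparametric Estimation*, New York: Springer, 2009.

6. Beran, R. and Dümbgen, L., Modulation of Estimators and Confidence Sets, *Ann. Statist.*, 1998, vol. 26, no. 5, pp. 1826–1856.

7. Ma, Z., Foster, D., and Stine, R., Adaptive Monotone Shrinkage for Regression, arXiv:1505.01743, 2015.

8. Zhang, C.-H., Risk Bounds in Isotonic Regression, *Ann. Statist.*, 2002, vol. 30, no. 2, pp. 528–555.

9. Dalalyan, A.S. and Salmon, J., Sharp Oracle Inequalities for Aggregation of Affine Estimators, *Ann. Statist.*, 2012, vol. 40, no. 4, pp. 2327–2355.

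10. Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A., Stein's Unbiased Risk Estimate and Hyvärinen's Score Matching, arXiv:2502.20123, 2025.

11. Groeneboom, P. and Jongbloed, G., *Nonparametric Estimation under Shape Constraints*, Cambridge: Cambridge Univ. Press, 2014.

12. Ehm, W., Gneiting, T., Jordan, A., and Krüger, F., Of Quantiles and Expectiles: Consistent Scoring Functions, Choquet Representations and Forecast Rankings, *J. Roy. Statist. Soc. Ser. B*, 2016, vol. 78, no. 3, pp. 505–562.

13. Le Cam, L., *Asymptotic Methods in Statistical Decision Theory*, New York: Springer, 1986.

14. Kingman, J.F.C., Some Inequalities for the Queue GI/G/1, *Biometrika*, 1962, vol. 49, no. 3–4, pp. 315–324.
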